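# A compact formulation for the knapsack constrained circuit problem with nonnegative costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Knapsack Constrained Circuit Problem (KCCP) asks for a cheapest circuit of bounded weight in an undirected graph. For nonnegative costs it is modeled by the dominant of the convex hull of the feasible circuits. We show that this dominant has an exact extended formulation of polynomial size, however large the nonnegative weights are. With $m$ edges and $r$ knapsack constraints the size is $m^{O(r)}$, and an exponent linear in $r$ is necessary. The result fails if the circuit must visit a depot. For circuits with at most $k$ edges in $K_n$ and nonnegative costs, we show that the maximal set inequalities have worst-case gap $\Theta(\min\{k,\log n\})$.

**Key words.** knapsack constrained circuit problem – circuit polytope – dominant – extended formulation – maximal set inequalities

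## 1. Introduction

An instance of the knapsack constrained circuit problem (KCCP) consists of an undirected graph with costs and nonnegative weights, together with a budget $k$. A circuit is feasible if its weight does not exceed $k$, and a feasible circuit of least cost is sought. Unit weights give the cardinality constrained circuit problem (CCCP). With arbitrary costs, both problems contain the traveling salesman problem.

Bauer, Linderoth and Savelsbergh [4] asked how much the knapsack polytope and the circuit polytope [3] reveal about the KCCP, and they derived several classes of facets for the CCCP. Only two of their classes cut off the origin: the bound $x(E)\ge3$ and the *maximal set inequalities*, which strengthen the multipartition inequalities of Wang [23]. For nonnegative costs, these are what keeps the linear programming bound above zero. Both have nonnegative coefficients, and all valid inequalities of this kind together describe the *dominant* of the polytope.

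We ask two questions that do not seem to have been considered. How much of the dominant do the maximal set inequalities capture? And can all of it be captured by a small linear program, even for general weights?

For unit weights, a layered network gives a routine positive answer to the second question. For general weights that network has pseudopolynomial size, and there is reason to expect nothing better. Knapsack polytopes have polynomial-size approximate formulations for every fixed accuracy [5], but exact formulations may need size $2^{\Omega(\sqrt q)}$ in dimension $q$ [21]. This lower bound carries over to dominants of weight constrained paths and directed circuits.

Our main result is that undirected circuits escape it. With $m$ edges and $r$ knapsack constraints, the dominant has an extended formulation of size $m^{O(r)}$, whatever the weights. We also prove a worst-case lower bound of $m^{\Omega(r)}$.

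The answer to the first question is a worst-case gap of $\Theta(\min\{k,\log n\})$ for the CCCP with nonnegative costs, measured in the spirit of Goemans [11]. Adding all the other inequalities of [4] does not change this order. Further inequalities for cardinality constrained circuits are studied by Kaibel and Stephan [16].

The closest earlier work is that of Armon and Zwick [1] on multicriteria global minimum cuts. They add up the normalized criteria and enumerate the few cuts that are nearly minimum for the sum. A graph also has few nearly shortest circuits (Subramanian [22]; see [15,7] for regular matroids). Their argument therefore solves the KCCP with nonnegative costs in polynomial time, as we record in Sect. 6. It does not yield a formulation, because the list it enumerates depends on the costs, whereas a formulation must serve all costs at once.

To remove this dependence we use two further known devices. One replaces an inequality by a few equations (Nederlof, van Leeuwen and van der Zwaan [20]). The other distinguishes a few integers by a small prime [10], and was applied to nearly shortest circuits by Fenner, Gurjar and Thierauf [9]. The new step is to intersect one relaxation for each small prime. An individual relaxation may contain infeasible circuits, but every valid inequality of the dominant holds for at least one of them.

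Section 2 contains definitions and a counting lemma. Section 3 treats the maximal set inequalities, and Sect. 4 gives the formulation. Lower bounds are proved in Sect. 5, and optimization and separation are discussed in Sect. 6.

## 2. The dominant of the knapsack constrained circuit polytope

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, $m$ edges and no isolated node. We are given $r\ge1$ weight vectors $w^i\in\mathbb Z_+^E$ and budgets $k_i\in\mathbb Z_+$. A circuit $C$ is *feasible* if $w^i(C)\le k_i$ for $i=1,\dots,r$. We assume that a feasible circuit exists, so $m\ge3$. Node weights are covered by giving each edge the sum of the weights of its ends and doubling the budget.

Define

$$D=\operatorname{conv}\{\chi^C: C\text{ feasible}\}+\mathbb R_+^E,\qquad \mathcal B=\{c\in\mathbb R_+^E: c(C)\ge1\text{ for all feasible }C\}.$$

Every valid inequality $cx\ge c_0$ for $D$ has $c\ge0$. Hence

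$$D=\{x\in\mathbb R_+^E: cx\ge1\text{ for all }c\in\mathcal B\}.\tag{2.1}$$

An *extended formulation* of $D$ is a linear system whose solution set projects onto $D$. Its *size* is its number of inequalities.

An *arc* is an edge with a direction. A walk is *reduced* if no arc is immediately followed by its reverse. A *round trip* is a nonempty reduced walk that ends at its starting node. In the cost or weight of a walk, edges count with multiplicity. A reduced walk that repeats a node contains a circuit, namely the segment closed by the first repetition. In particular, every round trip contains a circuit.

The following lemma is in substance that of [22]. We need it for round trips.

**Lemma 1.** *Let $\ell\in\mathbb R_+^E$ satisfy $\ell(C)\ge1$ for every circuit $C$, and let $\alpha$ be a positive integer. At most $(2m)^{2\alpha+1}$ round trips have length less than $\alpha$. They can be listed with $m^{O(\alpha)}$ arithmetic operations.*

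*Proof.* Consider two reduced walks with the same ends, each of length less than $1/2$. Their edges have total length less than $1$ and so form a forest. Both walks are then the unique path between their ends in this forest. Thus a reduced walk of length less than $1/2$ is determined by its ends, and it is the unique shortest path between them.

Write a round trip $W$ as $Q_0a_1Q_1\cdots a_tQ_t$. Here $Q_0$ is the longest, possibly empty, initial segment of length less than $1/2$, $a_1$ is the next arc, and so on. Each segment $Q_{i-1}a_i$ has length at least $1/2$, so $\ell(W)<\alpha$ implies $t\le2\alpha-1$. The starting node and the arcs $a_1,\dots,a_t$ determine $W$. There are at most

$$2m\sum_{t=0}^{2\alpha-1}(2m)^t\le(2m)^{2\alpha+1}$$

choices. To list the round trips, try each choice and fill the gaps with shortest paths. □

Put $K_i=k_i+1$ and

$$u=\sum_{i=1}^r w^i/K_i .$$

A feasible circuit has $u(C)<r$, and an infeasible circuit has $u(C)\ge1$.

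**Lemma 2.** *Let $c\in\mathcal B$ and let $\alpha$ be a positive integer. At most $(2m)^{2\alpha+1}$ round trips satisfy $c(W)+u(W)<\alpha$.*

*Proof.* Feasible circuits have $c(C)\ge1$ and infeasible ones have $u(C)\ge1$. Apply Lemma 1 to $\ell=c+u$. □

## 3. The strength of the maximal set inequalities

Consider the CCCP on $K_n$ with $4\le k<n$, and let $P_C^{n,k}$ be the convex hull of its feasible circuits. Take a partition $V_1,\dots,V_s$ of $V$. In each part choose a maximal edge set $M_i$ that contains no circuit with at most $k$ edges. The maximal set inequality of [4] is $ax\ge2$, where $a_e$ is $0$ on the sets $M_i$, $2$ on the other edges inside the parts, and $1$ between parts. Our bounds hold whether or not parts of size one are allowed.

Intersecting the circuit polytope with $x(E)\le k$ leaves a gap of at least $k-2$. Give cost $0$ to the edges of one circuit with $k+1$ edges and cost $1$ to all other edges. The optimum is $1$. Now take that circuit with multiplier $(k-3)/(k-2)$, and a triangle of cost $1$ with multiplier $1/(k-2)$. This point has $x(E)=k$ and cost $1/(k-2)$.

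### 3.1. An upper bound

Call $F\subseteq E$ a *transversal* if it meets every feasible circuit. For $s=1$, the maximal set inequalities say exactly that $x(F)\ge1$ for every minimal transversal $F$. In this form they make sense for arbitrary weights. The next proof follows the sampling argument of Karger [17] for cuts.

**Theorem 1.** *Let $\mu=(2r+6)\ln(2m)$. If $x\ge0$ satisfies $x(F)\ge1$ for all transversals $F$, then $\frac54\mu x\in D$.*

*Proof.* Let $c\in\mathcal B$. Put each edge $e$ into $F$ independently with probability $\min\{1,\mu c_e\}$. A circuit $C$ is missed with probability at most $e^{-\mu c(C)}$.

Every feasible circuit has cost in $[i,i+1)$ for some integer $i\ge1$, and then $c(C)+u(C)<i+r+1$. By Lemma 2 there are at most $(2m)^{2i+2r+3}$ such circuits for each $i$. So $F$ fails to be a transversal with probability at most

$$\sum_{i\ge1}(2m)^{2i+2r+3-(2r+6)i}\le\sum_{i\ge1}(2m)^{-i}\le\frac15 .$$

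It follows that $\frac45\le\mathbb E\,x(F)\le\mu\,cx$. Now use (2.1). □

### 3.2. The worst-case gap

Let $\rho(n,k)$ be the worst-case ratio, over nonnegative costs, of the CCCP optimum to the bound given by nonnegativity and the maximal set inequalities. Let $\rho^+(n,k)$ be the same ratio after adding $x(E)\ge3$ and *every* valid inequality for $P_C^{n,k}$ that the origin satisfies. This second relaxation includes all inequalities of [4].

**Theorem 2.** *Let $4\le k<n$ and $g=\lfloor\min\{k/4,\ \frac1{10}\log_2n\}\rfloor$. Then*

$$\max\{1,g/3\}\le\rho^+(n,k)\le\rho(n,k)\le\min\{k,\ 20\ln n\}.$$

*In particular, both ratios are $\Theta(\min\{k,\log n\})$.*

*Proof.* Theorem 1 with $r=1$ and $2m\le n^2$ gives $\rho\le20\ln n$. For $c\in\mathcal B$, the edges with $c_e\ge1/k$ form a transversal. Hence $cx\ge1/k$ on the relaxation, and $\rho\le k$.

For the lower bound we may assume $g\ge3$. Put $d=n^{1/g}\ge2^{10}$ and $A=2n\sqrt d$. We use two standard facts.

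First, a graph on $n$ nodes with more than $A$ edges has a circuit with at most $4g$ edges. Indeed, it has a subgraph of minimum degree greater than $1+\sqrt d$. Without such a circuit, a ball of radius $2g$ in that subgraph would contain more than $(\sqrt d)^{2g}=n$ nodes.

Second, some graph on $n$ nodes has at least $4A$ edges and no circuit with at most $g$ edges. This is the deletion method of Erdős [8]. Choose each edge with probability $d/n$. The expected number of circuits with at most $g$ edges is at most $\sum_{i=3}^g d^i/(2i)\le n/3$. Deleting an edge from each leaves, in expectation, at least $d(n-1)/2-n/3\ge dn/4\ge4A$ edges.

In such a graph take a maximal family $C_1,\dots,C_q$ of edge-disjoint circuits with at most $4g$ edges each, and let $F$ be their union. At most $A$ edges remain uncovered, so $|F|\ge3A$. Also $q<|F|/g$. Define

$$x=\frac3{|F|}\chi^F=\frac3{|F|}\sum_{i=1}^q\chi^{C_i}.$$

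Since $4g\le k$ and $3q/|F|\le1$, the point $x$ is a convex combination of feasible circuits and the origin. It therefore satisfies every valid inequality that the origin satisfies, and $x(E)=3$.

In a maximal set inequality, the edges with coefficient $0$ contain no circuit with at most $4g$ edges. There are thus at most $A$ of them, and the left-hand side at $x$ is at least $3(|F|-A)/|F|\ge2$.

Finally, give cost $1$ to the edges of $F$ and cost $g$ to all others. Every circuit costs more than $g$, while $x$ costs $3$. □

## 4. An extended formulation of the dominant

We return to arbitrary weights. The budgets are replaced first by equations, then by congruences, and the congruences are modeled by flows.

### 4.1. From budgets to equations

For an integer $j\ge0$ let $w^{i,j}_e=\lceil w^i_e/2^j\rceil$. A pair $(j,b)$ of nonnegative integers is *admissible for $i$* if

$$2^j\le K_i\qquad\text{and}\qquad K_i/2^j-n\le b<K_i/2^j .$$

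Put $L=\lfloor\log_2\max_iK_i\rfloor+1$. There are at most $nL$ admissible pairs for each $i$. The next lemma is a version of the reduction in [20].

**Lemma 3.**

(i) *If $(j,b)$ is admissible for $i$ and a walk $W$ has $w^{i,j}(W)=b$, then $w^i(W)\le k_i$.*

(ii) *Every circuit $C$ with $w^i(C)\le k_i$ has $w^{i,j}(C)=b$ for some pair $(j,b)$ admissible for $i$.*

*Proof.* For (i), note that $w^i(W)\le2^jb<K_i$.

For (ii), take the largest $j$ with $2^j\le K_i$ and $2^jw^{i,j}(C)<K_i$. It exists because $j=0$ qualifies. Let $b=w^{i,j}(C)$. If $2^{j+1}>K_i$, then $K_i/2^j-n<0\le b$. Otherwise, the maximality of $j$ and the inequality $2\lceil y/2\rceil\le\lceil y\rceil+1$ give

$$K_i\le2^{j+1}w^{i,j+1}(C)\le2^j(b+|C|)\le2^j(b+n).$$

In both cases $(j,b)$ is admissible. □

A *type* $\tau$ consists of one admissible pair $(j_i,b_i)$ for each $i$. There are at most $(nL)^r$ types. With $\Gamma=(r+1)\max_iK_i$, we combine the equations of a type by setting

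$$\omega^\tau=\sum_{i=1}^r\Gamma^{i-1}w^{i,j_i},\qquad\beta^\tau=\sum_{i=1}^r\Gamma^{i-1}b_i .$$

### 4.2. From equations to congruences

Let $h_e=\lfloor nu_e\rfloor+1$. A round trip $W$ is *light* if $h(W)<(r+1)n$. Since $h_e>nu_e$, a light round trip satisfies

$$u(W)<r+1.\tag{4.1}$$

Put $N=(2m)^{2r+5}$, and let $\Pi$ be the set of the first $\lceil Nr\log_2\Gamma\rceil$ primes.

**Lemma 4.**

(i) *Every feasible circuit $C$ is light and satisfies $\omega^\tau(C)=\beta^\tau$ for some type $\tau$.*

(ii) *For every type $\tau$ and every $c\in\mathcal B$ there is a prime $p\in\Pi$ such that all light round trips $W$ with $\omega^\tau(W)\equiv\beta^\tau\pmod p$ have $c(W)\ge1$.*

*Proof.* A feasible circuit has $h(C)\le nu(C)+|C|<(r+1)n$. Together with Lemma 3(ii), this proves (i).

For (ii), let $\mathcal W$ be the set of light round trips with $c(W)<1$. By (4.1) they satisfy $c(W)+u(W)<r+2$, so Lemma 2 gives $|\mathcal W|\le N$.

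Let $W\in\mathcal W$. By (4.1),

$$0\le w^{i,j_i}(W)\le w^i(W)<(r+1)K_i\le\Gamma .$$

Also $0\le b_i<\Gamma$. These numbers are therefore the digits of $\omega^\tau(W)$ and $\beta^\tau$ in base $\Gamma$.

Suppose that $\omega^\tau(W)=\beta^\tau$. Then all digits agree, and $W$ meets every budget by Lemma 3(i). Any circuit contained in $W$ is then feasible and costs less than $1$, contrary to $c\in\mathcal B$. Hence

$$0<|\omega^\tau(W)-\beta^\tau|<\Gamma^r .$$

The product of these numbers over $W\in\mathcal W$ is a positive integer smaller than $\Gamma^{rN}$. It has fewer than $Nr\log_2\Gamma$ distinct prime factors, so some $p\in\Pi$ divides none of the numbers. No member of $\mathcal W$ satisfies the congruence modulo $p$. □

### 4.3. The formulation

For a type $\tau$ and a prime $p\in\Pi$, define a network $\mathcal N(\tau,p)$. It has a source, a sink, and states $(v,a,\eta,\xi)$, where

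- $v\in V$ is the starting node of a walk and $a$ is its last arc,
- $\eta\in\{1,\dots,(r+1)n-1\}$ is its $h$-weight, and
- $\xi\in\mathbb Z_p$ is its $\omega^\tau$-weight modulo $p$.

The following transitions are present whenever their end states exist.

- The source leads to $(v,a,h_a,\omega^\tau_a)$ if $a$ leaves $v$.
- The state $(v,a,\eta,\xi)$ leads to $(v,a',\eta+h_{a'},\xi+\omega^\tau_{a'})$ if $a'$ leaves the head of $a$ and is not the reverse of $a$.
- The state $(v,a,\eta,\xi)$ leads to the sink if $a$ enters $v$ and $\xi\equiv\beta^\tau$.

The network is acyclic because $h\ge1$. Its source–sink paths correspond to the light round trips with $\omega^\tau(W)\equiv\beta^\tau\pmod p$.

For a flow $f$ in this network, let $\operatorname{load}(f)_e$ be the total flow entering states whose arc is a direction of $e$. Consider the system

$$\sum_\tau\lambda_\tau=1,\qquad x\ge\sum_\tau x^\tau,\tag{4.2}$$

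$$f^{\tau,p}\ge0\text{ is a source–sink flow of value }\lambda_\tau\text{ in }\mathcal N(\tau,p)\qquad\forall\tau,\ \forall p\in\Pi,\tag{4.3}$$

$$\operatorname{load}(f^{\tau,p})\le x^\tau\qquad\forall\tau,\ \forall p\in\Pi.\tag{4.4}$$

This is a disjunction over the types, written as in Balas [2]. Within one type, the same vector $x^\tau$ must support a flow for every prime.

**Theorem 3.** *The projection of (4.2)–(4.4) onto $x$ is $D$. The system has $(mL)^{O(r)}$ variables and constraints, and for fixed $r$ it can be constructed in polynomial time. Moreover, $D$ has an extended formulation of size $m^{O(r)}$, independently of the weights and budgets.*

*Proof.* Let $C$ be feasible, and take $\tau$ from Lemma 4(i). Then $C$ corresponds to a path in $\mathcal N(\tau,p)$ for every $p$. Send one unit along each of these paths, set $\lambda_\tau=1$ and $x=x^\tau=\chi^C$, and set all other variables to zero. This is a solution. The projection is convex and closed under adding nonnegative vectors, so it contains $D$.

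Conversely, take any solution. Clearly $x\ge0$. Let $c\in\mathcal B$, and for each $\tau$ choose a prime $p$ as in Lemma 4(ii). The flow $f^{\tau,p}$ decomposes into source–sink paths, each representing a round trip of cost at least $1$. Therefore

$$cx^\tau\ge c\cdot\operatorname{load}(f^{\tau,p})\ge\lambda_\tau .$$

Summing over $\tau$ gives $cx\ge1$, and $x\in D$ by (2.1).

There are at most $(nL)^r|\Pi|$ networks, each with $O(rn^3mp)$ transitions. The primes in $\Pi$ are $O(|\Pi|^2)$, and $n\le2m$. This gives the bound $(mL)^{O(r)}$ and the running time.

To remove the dependence on $L$, fix $i$. Consider all $(w,k)\ge0$ with $w(C)\le k$ for the circuits that meet budget $i$, and $w(C)\ge k+1$ for the other circuits. They form a nonempty pointed polyhedron in $\mathbb R^{m+1}$ whose defining data are $0$ and $\pm1$. By Cramer's rule, a positive integer multiple of one of its vertices is integral with entries at most $(m+1)!$. Replacing $(w^i,k_i)$ by this vector does not change which circuits are feasible. After doing so for every $i$, we have $L=O(m\log m)$. □

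## 5. Lower bounds

A *necklace* consists of at least three nodes arranged cyclically, with one or more two-edge paths, called *branches*, between consecutive nodes. The branches between one pair form a *stage*. A circuit consists either of two branches of one stage or of one branch from every stage. The cost and the weights of a branch are placed on one of its edges.

### 5.1. Depots and directions

The standard reduction from the knapsack problem shows that the hypotheses of Theorem 3 are needed.

**Theorem 4.** *Let $r=1$, and suppose that circuits must visit a given node, or that the graph is directed. Then the KCCP with nonnegative costs is NP-hard, and there are instances whose dominants require extended formulations of size $2^{\Omega(\sqrt m)}$.*

*Proof.* Given a knapsack constraint $\sum_{j=1}^qa_jz_j\le k$, build a necklace whose $j$th stage has two branches, of weights $a_j$ and $0$. Add a stage with a single branch of weight $0$, and make its middle node the depot. Alternatively, orient all edges around the necklace.

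In either case the feasible circuits correspond to the knapsack solutions, and all have $2q+2$ edges. The face $x(E)=2q+2$ of the dominant is thus affinely isomorphic to the knapsack polytope. By [21], some knapsack polytopes in dimension $q$ require size $2^{\Omega(\sqrt q)}$.

For NP-hardness, use the profit of item $j$ as the cost of the branch of stage $j$ that omits the item. □

In the undirected problem, a large negative cost on one depot edge also forces the depot to be visited. So a single negative cost already makes the KCCP NP-hard.

### 5.2. The number of knapsack constraints

For $f:\{0,1\}^\nu\to\mathbb R_+$, let $\deg f$ be its degree as a multilinear polynomial. Let $\deg_+f$ be the least $d$ such that $f$ is a sum of nonnegative functions of at most $d$ variables each.

**Theorem 5 (Kothari, Meka and Raghavendra [19]).** *There are constants $c_1,c_2>0$ with the following property. For every integer $\kappa\ge c_2\log_2\nu$ there is a function $\psi:\{0,\dots,2^\kappa-1\}^2\to\{0,1\}$ such that, for every $f:\{0,1\}^\nu\to\mathbb R_+$ with mean $1$, the matrix with $(s,t)$ entry $f(\psi(s_1,t_1),\dots,\psi(s_\nu,t_\nu))$ has nonnegative rank at least*

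$$2^{\,c_1\kappa\,(\deg_+(f+1/\nu)-8\deg f)}.$$

We apply this to the number of violated parity constraints on an expander, a function used for extension complexity by Göös, Jain and Watson [12]. The degree bound in the proof is a special case of a result of Grigoriev [13].

**Theorem 6.** *There is a constant $\gamma>0$ such that, for every sufficiently large $r$ and infinitely many $m$, some instance with $m$ edges and $r$ knapsack constraints has no extended formulation of $D$ of size less than $m^{\gamma r}$.*

*Proof.* Let $q\in\{r-3,r-2\}$ be even. Take a cubic graph $H$ on $q$ nodes with $|\delta(U)|\ge\varepsilon|U|$ whenever $|U|\le q/2$, where $\varepsilon>0$ is an absolute constant [6]. It has $\nu=3q/2$ edges.

Fix a node $v_0$. For $z\in\{0,1\}^{E(H)}$, call $v\ne v_0$ *violated* if $z(\delta(v))$ is odd, and call $v_0$ violated if $z(\delta(v_0))$ is even. The number $\operatorname{viol}(z)$ of violated nodes is odd and has mean $q/2$. Hence

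$$f=\frac{\operatorname{viol}-1}{q/2-1}$$

is nonnegative, has mean $1$, and has degree $3$.

We claim that $\deg_+(f+1/\nu)\ge\varepsilon q/4$. Let $S$ be a set of fewer than $\varepsilon q/4$ edges. The components of $H-S$ with at most $q/2$ nodes have at most $2|S|/\varepsilon<q/2$ nodes in total. So there is a unique *large* component, with more than $q/2$ nodes.

Let $\mathbb E_v$ denote the average over the vectors $z$ that violate only $v$. Flipping the bits along a path moves the violation from one end to the other. Thus, on functions of the bits in $S$, the average $\mathbb E_v$ is the same for all $v$ in the large component.

Define a linear functional $\Lambda$ on multilinear polynomials of degree less than $\varepsilon q/4$ by giving the monomial with support $S$ this common average. For $S'\subseteq S$, the large component of $H-S$ lies in that of $H-S'$. Hence $\Lambda$ agrees with the common average on every function of the bits in $S$. In particular, $\Lambda$ is nonnegative on nonnegative functions of fewer than $\varepsilon q/4$ variables.

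Each node $v$ is isolated in $H-\delta(v)$, so $\Lambda$ vanishes on the indicator that $v$ is violated. Therefore $\Lambda(\operatorname{viol})=0$ and

$$\Lambda(f+1/\nu)=\frac1\nu-\frac1{q/2-1}<0 .$$

This proves the claim.

Now build a necklace with one stage for each node of $H$. Stage $v$ has one branch for each assignment of labels $t_e\in\{0,\dots,2^\kappa-1\}$ to the three edges at $v$. Thus $m=q\,2^{3\kappa+1}$. We use $q$ knapsack constraints to allow at most one branch per stage.

Number the edges of $H$ as $e_1,\dots,e_\nu$ and orient them arbitrarily. Give each branch of stage $v$ the value

$$\phi=\sum_{e_j\in\delta(v)}\pm\,2^{\kappa j}\,t_{e_j},$$

with a plus sign if $v$ is the tail of $e_j$ and a minus sign otherwise. For a circuit with one branch per stage, the values sum to zero exactly when every edge of $H$ has the same label at both ends. With $\Phi=\max|\phi|$, we enforce this by two knapsack constraints with branch weights $\Phi+\phi$ and $\Phi-\phi$, each with budget $q\Phi$. A vacuous constraint is added if $q=r-3$. The feasible circuits $C_t$ now correspond to the labelings $t$ of $E(H)$.

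For a second labeling $s$, let a branch of stage $v$ have cost $1$ if the bits $\psi(s_e,t_e)$ violate $v$, and cost $0$ otherwise. The resulting vector $c^s$ lies in $\mathcal B$. The matrix with entries $c^s(C_t)-1$ is a positive multiple of the matrix in Theorem 5.

If $D$ has an extended formulation of size $\sigma$, linear programming duality shows that this matrix has nonnegative rank at most $\sigma+1$ [24]. Hence

$$\sigma+1\ge2^{c_1\kappa(\varepsilon q/4-24)}.$$

Since $m\le2^{4\kappa}$ for all large $\kappa$, the theorem follows. □

## 6. Separation results

### 6.1. Optimization

Theorem 3 already solves the KCCP with nonnegative costs in polynomial time. The argument of Armon and Zwick [1] gives a direct algorithm.

**Theorem 7.** *For nonnegative costs in an undirected graph, a cheapest feasible circuit can be found with $m^{O(r)}$ arithmetic operations.*

*Proof.* Given $\theta>0$, compute a shortest circuit for $\ell=c/\theta+u$. If its length is less than $1$, it is feasible and costs less than $\theta$. Otherwise, Lemma 1 with $\alpha=r+2$ lists every feasible circuit of cost less than $2\theta$.

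Run this procedure with $\theta=1$ on the subgraph of zero-cost edges. This finds an optimal circuit if the optimum $z^*$ is $0$.

Then run it on $G$ for all $\theta=2^jc_e$ with $c_e>0$ and $0\le j\le\log_2n$. If $z^*>0$, the most expensive edge $e$ of an optimal circuit has $c_e\le z^*\le nc_e$. So one of the trials has $\theta\le z^*<2\theta$, and it lists an optimal circuit. □

### 6.2. Maximal set inequalities

Separation is NP-complete for a subclass of the maximal set inequalities [4]. The larger class (2.1) is easier, and it leads to approximate separation of the inequalities $x(F)\ge1$.

**Theorem 8.** *Fix $r$, and let $x\ge0$ be rational.*

(i) *In polynomial time, one can either certify that $x\in D$ or find $c\in\mathcal B$ with $cx<1$.*

(ii) *A randomized polynomial-time algorithm returns, with probability at least $3/10$, a transversal $F$ for which $x(F)$ is within a factor $O(\log n)$ of the minimum.*

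*Proof.* Theorem 7 is a separation algorithm for $\mathcal B$. So a vector $c\in\mathcal B$ minimizing $cx$ can be computed in polynomial time [14]. By (2.1), this proves (i).

For (ii), sample $F$ from this $c$ as in Theorem 1, with $\mu$ rounded up. It is a transversal with probability at least $4/5$. By Markov's inequality, $x(F)\le2\mu\,cx$ with probability at least $1/2$. The incidence vector of every transversal lies in $\mathcal B$, so $cx$ is at most the minimum. □

For unit weights, (ii) approximates the cheapest way to destroy all circuits with at most $k$ edges within $O(\log n)$, for every $k$. Threshold rounding, and the refinements known to us (see [18]), give factors that grow linearly with $k$.

### 6.3. Summary

Table 6.1 collects the results on optimization and formulation size.

**Table 6.1.** The KCCP with nonnegative costs

| Circuits | Optimization | Smallest formulation of the dominant, worst case |
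|---|---|---|
| Undirected, one budget | Polynomial | Polynomial |
| Undirected, $r$ budgets | $m^{O(r)}$ operations | $m^{\Theta(r)}$ for large fixed $r$ |
| Through a depot, one budget | NP-hard | $2^{\Omega(\sqrt m)}$ |
| Directed, one budget | NP-hard | $2^{\Omega(\sqrt m)}$ |

## 7. Conclusions

In an undirected graph, all valid inequalities $cx\ge1$ with $c\ge0$ for the KCCP can be imposed by one linear program of polynomial size. The maximal set inequalities capture this system within a logarithmic factor, and no better in the worst case.

The formulation is a valid relaxation for arbitrary costs, but its exactness requires nonnegative costs. It therefore does not solve the pricing problems that motivated [4]. Its size is also a polynomial of high degree, and a formulation small enough for computation remains to be found. We do not know whether the dominant of the knapsack constrained cuts of a graph has a polynomial-size formulation. The counting lemma has an analogue for cuts, but we have no counterpart of the networks of Sect. 4.3.
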